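\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{task}{Task}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\TT}{T_{\mathrm{eff}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmax}{\beta_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title{Transformers Learn Causal Structure at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer transformer can predict in context by storing a causal graph in its first attention layer and counting transitions with its second. Nichani, Damian and Lee proved that two-stage gradient descent finds this circuit, with excess cross entropy $O(\log T/\TT^{c\gamma})$ on sequences of length $T$. Here $\TT\le T$ is an effective length and $c\gamma$ is a small exponent. We prove that the same algorithm reaches $\widetilde O(1/T+1/\TT^{2})$, and we identify the leading constant. For Markov chains, and for every tree of bounded degree, the trained model has asymptotically the same excess loss as the Bayes predictor. This includes binary trees, for which $\TT$ is bounded. The proof controls the errors in the gradient relative to the remaining bias of the model, so that the dynamics can be followed until this bias falls below the sampling noise. With a large first-layer learning rate, the guarantee extends to simultaneous training of both layers. On trees of bounded degree, two simultaneous stochastic gradient steps on $O(\log^3T)$ sequences already attain it.
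\end{abstract}

\section{Introduction}

Transformers can pick up the statistics of a prompt and use them for prediction with no change to their weights \cite{brown}. The best understood mechanism for this is the \emph{induction head} \cite{olsson}. One attention layer tells each position which token preceded it, and a second layer averages the tokens whose predecessor agrees with the current token.

Nichani, Damian and Lee \cite{ndl} showed how training produces such a circuit. In their task each token is drawn from its parent in a fixed hidden forest, through a transition matrix that changes from prompt to prompt. They train a simplified two-layer transformer one layer at a time. Their main theorem says that the first layer recovers the forest, and that the loss exceeds the entropy of the transitions by at most $O(\log T/\TT^{c\gamma})$. Here $\TT$ is the length $T$ divided by the largest number of leaves in a tree, $\gamma<1$ is a regularity parameter of the prior, and the proof gives $c=1/24$.

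This is far from what the data allow. A statistician who knows the forest and counts transitions has excess loss of order $1/T$. The gap is widest for a binary tree, where counting works as well as on a chain but $\TT$ is a constant. Part of the gap could be real, since a softmax with finite weights is biased and its gradient becomes very small as the weights grow. This leads to our question:
\begin{center}
\textbf{Does gradient descent find a statistically optimal in-context predictor?}
\end{center}

\subsection{Our Contributions}

We use the task and the model of \cite{ndl}.
\begin{itemize}
\item We prove that the algorithm of \cite{ndl} has excess loss $O(1/T+\log^8T/\TT^2)$, with no early stopping of the second stage (Theorem~\ref{thm:main}). The theorem replaces $\TT$ by a mixing length $T_*\gtrsim\TT$, which is polynomial in $T$ on all forests of bounded degree.
\item We find the leading constant. If the forest has few roots or mixes well, the excess loss is at most $(1+o(1))V/m$, where $m$ is the number of edges and $V$ is explicit. For priors with a continuous density, no predictor beats the order $1/T$, and none beats the constant $V$ when there are $o(T)$ roots (Proposition~\ref{prop:lower}).
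\item We obtain the same bound when both layers are updated at every step, provided the first-layer learning rate is large and the forest has few roots (Theorem~\ref{thm:joint}).
\item We prove a finite sample version with sampled labels, together with an out-of-distribution bound (Theorem~\ref{thm:sgd}). On a tree of bounded degree it needs $O(\log^3T)$ sequences and gives out-of-distribution error $O(T^{-1/2})$. The corresponding figures in \cite{ndl} are $\TT\log T$ sequences and error $O(\log T/\TT^{c\gamma})$.
\end{itemize}

\subsection{Related Work}

\paragraph{Training dynamics of induction heads.} The closest work is \cite{ndl}. From it we take the interpretation of the first-layer gradient as a $\chi^2$-mutual information, the inequality showing that the parent logit outgrows the others, the reduction of the second layer to a scalar, and the infinite-length formula for the predictor. Bietti et al.\ \cite{bietti} and Edelman et al.\ \cite{edelman} study a few gradient steps in related models. Chen et al.\ \cite{chen} analyze a three-stage gradient flow on $n$-gram data, and Ekbote et al.\ \cite{ekbote} analyze first-order chains with a different architecture. Cheng et al.\ \cite{cheng} recover graphs with several parents by optimizing a mutual information objective, and Wei et al.\ \cite{wei} let the graph vary with the prompt. Low-dimensional descriptions of the joint dynamics of the two layers appear in \cite{musat,gibson}. These works extend the data model or the architecture. To our knowledge, none of them proves an excess loss of order $1/T$ for the trained model on this task.

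\paragraph{Induction heads as estimators.} D'Angelo et al.\ \cite{dangelo} show that an induction head with finite weights interpolates between $n$-gram estimators of different orders. They construct weights that implement Bayes optimal smoothing and observe similar behavior in trained models. In our analysis, interpolation toward the unigram estimator is the bias that training has to remove. Optimal rates for predicting Markov chains by arbitrary estimators are studied in \cite{hao,han}.

\paragraph{Techniques.} Our lower bound is a version of the van Trees argument \cite{gill}, and our concentration bound uses the martingale method for contracting Markov processes \cite{kontorovich}. Learning features with one large gradient step is a familiar idea for two-layer networks \cite{ba,damian}, and the finite sample sketch in \cite{ndl} takes one large step on the second layer.

\section{Setup}

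\subsection{Transformer Architecture}

Let $S\ge2$. For a sequence $s_{1:T}\in[S]^T$, write $x_i=e_{s_i}\in\R^S$. The parameters are $\theta=(A^{(1)},A^{(2)})$, where $A^{(1)}\in\R^{T\times T}$ is lower triangular and $A^{(2)}\in\R^{S\times S}$. The model computes
\begin{equation}\label{eq:model}
W_{ij}=\frac{\exp A^{(1)}_{ij}}{\sum_{k\le i}\exp A^{(1)}_{ik}},\qquad
z_i=\sum_{j\le i}W_{ij}x_j,\qquad
v_i=\frac{\exp(z_i^\top A^{(2)}x_T)}{\sum_{k\le T}\exp(z_k^\top A^{(2)}x_T)},
\end{equation}
for $j\le i\le T$, and outputs the probability vector $f_\theta(s_{1:T})=\sum_iv_ix_i$. Thus $W$ and $v$ are the attention patterns of the two layers. Up to transposing $A^{(2)}$, this is the reduced two-layer transformer of \cite[Lemma 1]{ndl}.

\subsection{Problem Setup: Sequences on a Hidden Forest}

Let $\calG$ be a forest on $[T]$ with root set $\calR$, in which each $i\notin\calR$ has one parent $p(i)<i$. The last position is a root, and hence isolated. The number of edges is $m=T-|\calR|$. Let $P_\pi$ be a prior on positive transition matrices over $[S]$. We write $\pi_s=\pi(\cdot\mid s)$ for a row of $\pi$ and $\mu=\mu_\pi$ for its stationary law.

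\begin{task}[\cite{ndl}]\label{task}
Sample $\pi\sim P_\pi$. Generate $s_1,\dots,s_{T-1}$ in order, with $s_i\sim\mu$ at roots and $s_i\sim\pi_{s_{p(i)}}$ elsewhere. The query $s_T$ is uniform on $[S]$, and the label is $s_{T+1}\sim\pi_{s_T}$.
\end{task}

The loss of a predictor $q$, which maps $s_{1:T}$ to a probability vector, and the benchmark loss are
\begin{equation}\label{eq:loss}
L(q)=-\E\log\big(q(s_{1:T})_{s_{T+1}}+\epsilon\big),\qquad L^*=-\E\log\pi_{s_T}(s_{T+1}).
\end{equation}
We write $L(\theta)=L(f_\theta)$ and fix $\epsilon=T^{-2}$. The perturbation can lower the loss by about $S\epsilon$, so the value $\epsilon=\TT^{-1/2}$ used in \cite{ndl} would hide the effects that we study.

\begin{assumption}\label{as:prior}
For some $\gamma\in(0,1/2]$ the following hold.
\begin{itemize}
\item Almost surely, every entry of $\pi$ is at least $\gamma/S$.
\item $\E\sum_s\|\pi_s-\mu\|_2^2\ge\gamma^2/S$.
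\item $P_\pi$ is invariant under relabeling of $[S]$, and $\E\pi=\frac1S\one\one^\top$.
\item $m\ge\gamma T$.
\end{itemize}
\end{assumption}

These are the assumptions of \cite{ndl}, except that the second is needed only in expectation. The constants $C$ and $1/c$, and those hidden in $O(\cdot)$ and $\lesssim$, are bounded by polynomials in $S$ and $\gamma^{-1}$.

\begin{definition}[Mixing length and early roots]
Let $d(j,k)$ be the distance in the undirected forest, with $d=\infty$ between different trees. Define
\[
D=\max_j\sum_k(1-\gamma)^{d(j,k)},\qquad T_*=\frac TD,\qquad r(n)=\frac{|\{i\in\calR:i\le n\}|}{T}.
\]
\end{definition}

\begin{lemma}\label{lem:graph}
Every forest has $T_*\ge\gamma\TT/2$. If all degrees are at most $k\ge2$, then $1/T_*\le kT^{-1/2}+T^{-\gamma/(2\log k)}$.
\end{lemma}

The proof is in Appendix~\ref{app:conc}.

\subsection{Examples}

\paragraph{Markov chains.} If $p(i)=i-1$ for $1<i<T$, then $T_*\gtrsim T$ and there are two roots.

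\paragraph{Input-output pairs.} If odd positions are roots and $p(2k)=2k-1$, then $T_*\ge T/2$ and about half of the positions are roots.

\paragraph{Branching trees.} If the first $T-1$ positions form a complete binary tree, then $\TT\le3$, while $T_*$ grows polynomially in $T$. Some condition on branching is needed, since a star samples from only one row of $\pi$. A star has $T_*=O(1)$.

\section{How Small Can the Loss Be?}

About $m\mu(s)$ edges start at a token equal to $s$. Estimating a distribution on $[S]$ from that many samples costs about $(S-1)/(2m\mu(s))$ in relative entropy. Averaging over the query suggests the benchmark $V/m$, where
\[
V=\frac{S-1}{2S}\,\E\sum_{s}\frac1{\mu_\pi(s)}.
\]
Call $P_\pi$ \emph{regular} if it has a Lebesgue density on the space of stochastic matrices that is continuous on an open set of probability one. For example, take independent rows with a common symmetric Dirichlet law, conditioned to have entries above $\gamma/S$. This prior is regular, and for small $\gamma$ it meets the conditions of Assumption~\ref{as:prior}.

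\begin{proposition}[Lower bound]\label{prop:lower}
Fix $S$, $\gamma$ and a regular prior, and let $T\to\infty$ along forests for which Assumption~\ref{as:prior} holds. Then $\inf_qL(q)-L^*=\Omega(1/T)$. If also $|\calR|=o(T)$, then
\[
\inf_qL(q)-L^*\ge(1-o(1))\frac Vm .
\]
The infimum is over all predictors, including those that know $\calG$ and $P_\pi$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. The condition $|\calR|=o(T)$ appears because roots are samples from $\mu_\pi$, and so carry some information about $\pi$ as well.

\section{Main Results}

\subsection{Training Algorithm}

Algorithm~\ref{alg} is the algorithm of \cite{ndl}.

\begin{algorithm}[h]
\caption{Two-stage gradient descent}\label{alg}
\begin{algorithmic}
\State Start from $A^{(1)}=0$ and $A^{(2)}=\beta_0I$.
\State Repeat $\tau_1$ times: $A^{(1)}\gets A^{(1)}-\eta_1\nabla_{A^{(1)}}L(\theta)$. \Comment{Stage 1}
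\State Repeat $\tau_2$ times: $A^{(2)}\gets A^{(2)}-\eta_2\nabla_{A^{(2)}}L(\theta)$. \Comment{Stage 2}
\State Return $\theta=(A^{(1)},A^{(2)})$.
\end{algorithmic}
\end{algorithm}

Let $C_1=100S^4\gamma^{-5}$, let $C_0$ be a sufficiently large polynomial in $S$ and $\gamma^{-1}$, and put
\[
n_*=C_0\frac{T\log^4T}{T_*}.
\]

\begin{assumption}\label{as:mix}
$T_*\ge C_0^2\log^4T$.
\end{assumption}

By Lemma~\ref{lem:graph}, this can fail only when $\TT\lesssim\log^4T$. The graph recovery statement of \cite{ndl} does cover part of that range, and ours does not.

\subsection{Main Theorem}

\begin{theorem}[Sharp guarantee for Algorithm~\ref{alg}]\label{thm:main}
Under Assumptions~\ref{as:prior} and~\ref{as:mix}, take any positive $\beta_0\le1/T_*$, $\eta_1\le T/\beta_0$ and $\eta_2\le1$. Let $\tau_1=\lceil C_1T^2/(\eta_1\beta_0)\rceil$ and $r=r(n_*)$. For every $\tau_2\ge C_0T\log^2T/\eta_2$, the output of Algorithm~\ref{alg} satisfies
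\begin{equation}\label{eq:goal}
\min_{i\notin\calR}W_{i,p(i)}\ge1-\frac1T
\quad\text{and}\quad
L(\theta)-L^*\le\frac Vm+O\left(\frac1{T\log^{1/4}T}+\frac{\sqrt r}{T^{3/4}}+r^2\right).
\end{equation}
\end{theorem}

We have $\sqrt r\,T^{-3/4}\le r^2+1/T$ and $r\le\min(n_*,|\calR|)/T$. Together with Lemma~\ref{lem:graph} and Proposition~\ref{prop:lower}, this gives the following.

\begin{corollary}[Optimality]\label{cor}
In the setting of Theorem~\ref{thm:main},
\[
L(\theta)-L^*\lesssim\frac1T+\frac{\log^8T}{T_*^2}\lesssim\frac1T+\frac{\log^8T}{\TT^2}.
\]
Now fix $S,\gamma,P_\pi$ and let $T\to\infty$. If $|\calR|=o(\sqrt T)$ or $\sqrt T\log^4T=o(T_*)$, then $L(\theta)-L^*\le(1+o(1))V/m$. If moreover the prior is regular and $|\calR|=o(T)$, then
\[
L(\theta)-L^*\;\sim\;\inf_qL(q)-L^*\;\sim\;\frac Vm .
\]
\end{corollary}

For regular priors, the trained transformer is therefore Bayes optimal to leading order on Markov chains and on all trees of bounded degree. On input-output pairs it attains the optimal order $1/T$.

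\section{Proof Sketch}

The full proof of Theorem~\ref{thm:main} is in Appendices~\ref{app:dyn}--\ref{app:s2}.

\subsection{Stage 1: Keeping the Roots Diffuse}

As in \cite{ndl}, the gradient in row $i$ is close to an idealized gradient. This is largest at $p(i)$ if $i$ has a parent, and is zero if $i$ is a root. Root rows are thus moved only by the approximation error. This matters for the rate, because a root that comes to attend to one token is later counted as an edge.

The error comes from the fluctuation of the empirical token frequencies. Its typical size is $T_*^{-1/2}$, but it enters the gradient only through its correlation with two fixed tokens. A three-point estimate on the forest shows that this correlation is $O(1/T_*)$. Hence every root after position $n_*$, other than the query, keeps a nearly uniform attention pattern. We make no claim about the earlier roots, and they account for the terms in $r$.

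\subsection{Stage 2: Pushing the Bias Below the Noise}

By symmetry the second layer acts as $\beta I$ for a scalar $\beta$. The analysis in \cite{ndl} compares $\partial_\beta L$ with its infinite-length limit up to an additive error. The limit decays exponentially in $\beta$, so that comparison ends near $e^\beta=\TT^{1/12}$.

We instead expand the prediction and its derivative around the truth. For the query $s$,
\[
f-\pi_s\approx\lambda(\mu-\pi_s)+\xi,\qquad \partial_\beta f\approx\lambda'(\mu-\pi_s).
\]
Here $\lambda(\beta)$ is a weight with $-\lambda'\asymp\lambda$, and $\xi$ is a martingale of size $T^{-1/2}$. The slope $\partial_\beta L$ is the expectation of an inner product of these two small vectors. If $b$ is the root mean square of the bias $\lambda(\mu-\pi_s)$, the main term of $-\partial_\beta L$ has order $b^2$. The cross term with $\xi$ has size $bT^{-1/2}$ but mean zero to leading order. So, when $r=o(T^{-1/2})$, $\beta$ keeps growing until $b=o(T^{-1/2})$. What is left is the loss due to $\xi$, which is $V/m$. Later steps cannot increase the loss.

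\section{Training Both Layers Simultaneously}

In this section we start from $A^{(1)}=0$ and $A^{(2)}=\beta_0I$ and update both matrices at every step, with constant learning rates $\eta_1$ and $\eta_2$. The proofs are in Appendix~\ref{app:joint}.

\begin{theorem}[Simultaneous gradient descent]\label{thm:joint}
Suppose that Assumptions~\ref{as:prior} and~\ref{as:mix} hold and $|\calR|\le T/C_0$. Take $0<\eta_2\le\beta_0\le1/C_0$ and any horizon $\tau\ge t_0:=C_0T\log^2T/\eta_2$, and set $\eta_1=C_1T^2\log\tau/\beta_0$. Then at every step $t\in[t_0,\tau]$, simultaneous gradient descent on $L$ satisfies \eqref{eq:goal} with $r=|\calR|/T$.
\end{theorem}

For the next result, each step replaces the expectation in \eqref{eq:loss} by an average over $N$ fresh samples $(s_{1:T},s_{T+1})$.

\begin{theorem}[Two stochastic steps and OOD generalization]\label{thm:sgd}
Suppose that Assumptions~\ref{as:prior} and~\ref{as:mix} hold and $N\ge C_0\log^3T$. Set
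\[
\beta_0=\frac{\log T}{T_*}+\sqrt{\frac{\log T}N},\qquad
\eta_1=\frac{C_1T^2\log T}{\beta_0},\qquad
\eta_2=C_1\log T,\qquad
n=\frac{C_0T\log^4T}{\min(T_*,\sqrt N)},
\]
and suppose that $r:=r(n)\le1/C_0$. With probability at least $1-1/T$, the parameters after two simultaneous steps satisfy \eqref{eq:goal}. On the same event, for every transition matrix $\tilde\pi$ with entries at least $\gamma/S$, sequences generated from $\tilde\pi$ as in Task~\ref{task} satisfy
\[
\E\|f_\theta(s_{1:T})-\tilde\pi_{s_T}\|_2^2\lesssim\frac1T+r^2 .
\]
\end{theorem}

When the first $T-1$ positions form one tree, $r\le2/T$ for every $N$, so $O(\log^3T)$ sequences give the sharp constant.

Both theorems use a large $\eta_1$, so the graph is learned in the first step although no schedule is imposed. We do not analyze simultaneous training with two small learning rates. We also do not know whether the term $r^2$ is necessary for Algorithm~\ref{alg}. Graphs with several parents, and training of the unreduced transformer, are outside our results.

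\appendix

\section{Analyzing the Dynamics}\label{app:dyn}

\subsection{Notation}

Assumption~\ref{as:prior} is in force throughout. So is Assumption~\ref{as:mix}, except in the proofs of Lemma~\ref{lem:graph} and Proposition~\ref{prop:lower}. In the appendices no implied constant depends on $C_0$, which is chosen last. Thus a quantity that is $O(C_0^{-1/2})$, such as $1/T_*$ or $T^{-1/2}$, may be assumed smaller than any given $c$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For a positive vector $q$, let $\langle\phi,\psi\rangle_q=\sum_a\phi_a\psi_a/q_a$, with norm $\|\cdot\|_q$. Put
\[
\bar x_i=x_i-\mu,\quad h_s=\pi_s-\mu,\quad \alpha=\frac mT,\quad
\Gamma=\frac{\gamma^4}{2S^3},\quad \zeta=\frac1{\sqrt{C_0\log T}},\quad \bmax=\frac{8\log T}\gamma .
\]
Given $\pi$, each token before position $T$ has law $\mu$, and all entries of $\mu$ are at least $\gamma/S$.

\begin{definition}
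A cutoff $n$ is \emph{admissible} if $n\ge n_*$ and $r(n)\le1/C_0$. Let $\calR_n=\{i\in\calR:n<i<T\}$. The pattern $W$ is \emph{$n$-aligned} if $W_{i,p(i)}\ge1-1/T$ for all $i\notin\calR$, and $W_{ij}\le8/i$ for all $i\in\calR_n$ and $j\le i$.
\end{definition}

The cutoff $n_*$ is admissible by Assumption~\ref{as:mix}. Given an admissible $n$, define
\[
\delta=r(n)+\frac{\log^2T}T\le\frac2{C_0},\qquad
\sigma^2=\delta^2+\frac{\delta}{\sqrt T}+\frac{\zeta+T^{-\gamma/8}}T .
\]
With $r=r(n)$ we have $\sigma^2\lesssim r^2+rT^{-1/2}+1/(T\sqrt{\log T})$. Hence the loss bound in \eqref{eq:goal} follows from
\begin{equation}\label{eq:target}
L(\theta)-L^*\le\big(\sqrt{V/m}+C\sigma\big)^2 .
\end{equation}

\subsection{Gradient Computations}

For a probability vector $q$, let $\ell=-\sum_aq_a\log(f_a+\epsilon)$, where $f=f_\theta(s_{1:T})$. Both $q=e_{s_{T+1}}$ and $q=\pi_{s_T}$ give $\E\ell=L(\theta)$. Define
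\[
\rho_i=\sum_a\frac{q_a(x_{i,a}-f_a)}{f_a+\epsilon},\qquad H_{ij}=Tv_i\rho_i\,x_jx_T^\top\in\R^{S\times S}.
\]
The derivative of $-\ell$ in the $i$th second-layer logit is $v_i\rho_i$. By the chain rule,
\begin{equation}\label{eq:grad}
-\frac{\partial\ell}{\partial A^{(1)}_{ij}}=\frac{W_{ij}}T\Big\langle A^{(2)},H_{ij}-\sum_kW_{ik}H_{ik}\Big\rangle,\qquad
-\nabla_{A^{(2)}}\ell=\frac1T\sum_i\sum_{j\le i}W_{ij}H_{ij}.
\end{equation}
Since $\sum_iv_ix_i=f$, we have $\sum_iv_i|\rho_i|\le2$, and so $\|H_{ij}\|\le2T$. The first expression in \eqref{eq:grad} equals $v_i\rho_iW_{ij}(x_j-z_i)^\top A^{(2)}x_T$. Let $\osc(A^{(2)})$ be the largest difference between two entries of $A^{(2)}$. Treating $j=p(i)$ and $j\ne p(i)$ separately gives
\begin{equation}\label{eq:frozen}
\Big|\frac{\partial\ell}{\partial A^{(1)}_{ij}}\Big|\le2\osc(A^{(2)})\,(1-W_{i,p(i)})\qquad\text{for }i\notin\calR .
\end{equation}

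\begin{lemma}[Scalar dynamics]\label{lem:scalar}
Let $A^{(1)}$ be arbitrary, and let $A^{(2)}$ be $\beta I$ plus a multiple of $\one\one^\top$. The multiple does not affect $f$. A population gradient step on $A^{(2)}$ preserves this form and sends $\beta$ to $\beta-\frac{\eta_2}{S-1}\partial_\beta L$. Moreover $|\partial_\beta L|\le1$ and $|\partial_\beta^2L|\le2$.
\end{lemma}

\begin{proof}
Each $z_i$ sums to one, so adding a constant to a column of $A^{(2)}$ leaves $f$ unchanged. The gradient therefore has zero column sums. It is also invariant under relabeling, and its trace is $\partial_\beta L$. So it equals $\frac{\partial_\beta L}{S-1}(I-\frac1S\one\one^\top)$.

Let $u_i=z_{i,s_T}-\sum_kv_kz_{k,s_T}\in[-1,1]$. Then $\partial_\beta f=\sum_iv_iu_ix_i$ and $\partial^2_\beta f=\sum_iv_i(u_i^2-\sum_kv_ku_k^2)x_i$. Hence $|\partial_\beta f_a|\le f_a$ and $|\partial_\beta^2f_a|\le f_a$, which gives the two bounds.
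\end{proof}

\subsection{Gradient of the First Layer (Stage 1)}

For $j\le i<T$, define the $S\times S$ matrix $K_{ij}$ and two scalars by
\[
K_{ij}(a,s)=\E_\pi\Cov\Big(\frac{\pi_s(s_i)}{\mu(s_i)},\,x_{j,a}\;\Big|\;\pi\Big),\qquad
g_{ij}=\tr K_{ij},\qquad
\chi=\E\sum_s\mu(s)\|h_s\|_\mu^2 .
\]
Here $g_{ij}$ is the idealized gradient of \cite{ndl}, and $\chi$ is the $\chi^2$-mutual information across an edge. Assumption~\ref{as:prior} gives $\chi\ge\gamma^3/S^2$. The next two lemmas are proved in Appendix~\ref{app:s1}.

\begin{lemma}[Idealized gradient]\label{lem:ideal}
If $i<T$ is a root, then $K_{ij}=0$ for all $j\le i$. If $i\notin\calR$, then $K_{i,p(i)}=\frac\chi{S-1}(I-\frac1S\one\one^\top)$, and $g_{i,p(i)}-g_{ij}\ge2\Gamma$ for all $j\ne p(i)$.
\end{lemma}

\begin{lemma}[True gradient]\label{lem:true}
Let $A^{(1)}$ be arbitrary and $\|A^{(2)}\|\le1$. Outside an event of probability $T^{-10}$, all the matrices $H_{ij}$ are $O(1)$. For $j\le i<T$,
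\[
\E H_{ij}=\frac1SK_{ij}+O\Big(\frac1{T_*}+\|A^{(2)}\|\Big).
\]
\end{lemma}

\begin{lemma}[Output of Stage 1]\label{lem:stage1}
With the parameters of Theorem~\ref{thm:main}, $W$ is $n_*$-aligned at the end of Stage~1.
\end{lemma}

\begin{proof}
Write $A=A^{(1)}$ and $\eta=\eta_1\beta_0/(ST)\le1$. By \eqref{eq:grad} and Lemma~\ref{lem:true}, for $i<T$ each step is
\begin{equation}\label{eq:step}
A_{ij}\gets A_{ij}+\eta W_{ij}\Big(\tilde g_{ij}-\sum_kW_{ik}\tilde g_{ik}\Big),\qquad \tilde g_{ij}=g_{ij}+O\Big(\frac1{T_*}+\beta_0\Big).
\end{equation}
The error may change from step to step, and it is $O(1/T_*)$ here.

Let $i\notin\calR$, $p=p(i)$ and $w=W_{ip}$. By Lemma~\ref{lem:ideal}, $\tilde g_{ip}-\tilde g_{ij}\ge\Gamma$ for $j\ne p$. Suppose $w$ is a largest entry of its row, as it is initially. As in \cite{ndl}, $A_{ip}-A_{ij}$ then grows by
\[
\eta(w-W_{ij})\Big(\tilde g_{ip}-\sum_kW_{ik}\tilde g_{ik}\Big)+\eta W_{ij}(\tilde g_{ip}-\tilde g_{ij})\ge\eta\Gamma w(1-w).
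\]
So $w$ remains largest, and the logarithm of the odds $w/(1-w)$ grows by at least $\eta\Gamma w(1-w)$. While the odds lie in $[2^k,2^{k+1})$ we have $w(1-w)\ge2^{-|k|-3}$, so they stay there for at most $1+2^{|k|+3}/(\eta\Gamma)$ steps. The odds start above $1/T$. Summing over $|k|\le\log_2T+1$, they exceed $T$ after at most $2\log_2T+3+64T/(\eta\Gamma)\le\tau_1$ steps.

Let $i\in\calR_{n_*}$. While $\max_j|A_{ij}|\le1$ we have $W_{ij}\le e^2/i\le8/i$. Since $g_{ij}=0$, each step then moves $A_{ij}$ by $O(\eta/(iT_*))$. As $\eta\tau_1\lesssim T$, the total movement is $O(T/(n_*T_*))=O(1/C_0)$. By induction $\max_j|A_{ij}|\le1$ throughout.
\end{proof}

\subsection{Gradient of the Second Layer (Stage 2)}

The next lemma is the main estimate of the paper. It is proved in Appendix~\ref{app:s2}.

\begin{lemma}[Descent until the loss is optimal]\label{lem:threshold}
Let $n$ be admissible. There is $\beta_*\in[1,\bmax/2]$ such that the following hold for every $n$-aligned $W$ and $A^{(2)}=\beta I$.
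\begin{enumerate}
\item[(a)] If $0\le\beta<\beta_*$, then $-\partial_\beta L\ge\sigma^2$.
\item[(b)] If $\beta_*-1\le\beta\le\bmax$, then \eqref{eq:target} holds.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $n=n_*$. By Lemma~\ref{lem:stage1}, $W$ is $n$-aligned during Stage 2, which gives the first half of \eqref{eq:goal}. By Lemmas~\ref{lem:scalar} and~\ref{lem:threshold}(a), each step taken from $\beta\in[0,\beta_*)$ increases $\beta$ by at least $\eta_2\sigma^2/S$ and at most $1$. Since $\sigma^2\ge\zeta/T$,
\begin{equation}\label{eq:time}
2+\frac{S\beta_*}{\eta_2\sigma^2}\le\frac{C_0T\log^2T}{\eta_2}.
\end{equation}
So $\beta$ enters $[\beta_*,\beta_*+1]$ within $\tau_2$ steps, and at that moment \eqref{eq:target} holds by Lemma~\ref{lem:threshold}(b). The step size for $\beta$ is at most $1$ and $|\partial_\beta^2L|\le2$, so no later step increases $L$.
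\end{proof}

\section{Concentration}\label{app:conc}

\begin{lemma}\label{lem:mix}
Fix $\pi$ with entries at least $\gamma/S$. Let $i,j,k<T$ and $a,a'\in[S]$.
\begin{enumerate}
\item[(a)] For every $\phi:[S]\to[-1,1]$, we have $|\E[\phi(s_i)\bar x_{j,a}\bar x_{k,a'}]|\lesssim(1-\gamma)^{d(j,k)}$.
\item[(b)] Let $w_1,\dots,w_{T-1}\in[0,\bar w]$ have sum at most $1$. Each of the sums $\sum_kw_k\bar x_{k,a}$ and $\sum_{k\notin\calR}w_k\bar x_{p(k),a}$ exceeds $t$ in absolute value with probability at most $2\exp(-\gamma t^2/(8\bar wD))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any two rows of $\pi$ are within $1-\gamma$ in total variation. Hence the rows of $\pi^l$ are within $(1-\gamma)^l$ of each other and of $\mu$.

(a) If $j$ and $k$ lie in different trees, then one of $s_j,s_k$ is independent of the other two tokens, and the expectation is zero. Otherwise let $l$ be the vertex of the path from $j$ to $k$ that is closest to $i$, chosen arbitrarily if $i$ is in another tree. By the Markov property on a forest, $s_i,s_j,s_k$ are independent given $s_l$. Conditioning on the last common ancestor of $j$ and $l$ gives $|\E[\bar x_{j,a}\bar x_{l,s}]|\le(1-\gamma)^{d(j,l)}$ for each $s$. Dividing by $\mu(s)$ gives $|\E[\bar x_{j,a}\mid s_l=s]|\lesssim(1-\gamma)^{d(j,l)}$. The same holds for $k$, and $d(j,l)+d(l,k)=d(j,k)$.

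(b) Reveal the tokens in order. Revealing $s_j$ changes the conditional mean of $x_{k,a}$ only if $k$ is in the subtree rooted at $j$, and then by at most $(1-\gamma)^{d(j,k)}$. Let $c_j$ be the sum of $w_k(1-\gamma)^{d(j,k)}$ over this subtree. The $j$th Doob increment of either sum is at most $c_j/(1-\gamma)\le2c_j$ in absolute value. We have $c_j\le\bar wD$ and $\sum_jc_j\le1/\gamma$, so $\sum_jc_j^2\le\bar wD/\gamma$. Azuma's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
The first bound follows the counting argument of \cite{ndl}. Paths from $j$ to distinct vertices at a given distance extend to distinct endpoints of the undirected tree. Every endpoint is the root or a leaf, so there are at most $2T/\TT$ such vertices. Summing over distances gives $D\le2T/(\gamma\TT)$.

If degrees are at most $k$, then at most $k^l$ vertices are at distance less than $l$ from $j$. So $D\le k^l+T(1-\gamma)^l$, and we take $l=\lceil\log T/(2\log k)\rceil$.
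\end{proof}

\section{Lemmas for Stage 1}\label{app:s1}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
We have $K_{ii}(a,s)=\E[\pi_s(a)-\mu(a)]=0$, since both terms have mean $1/S$. A root is independent of earlier tokens given $\pi$, which proves the first claim.

Let $i\notin\calR$, $p=p(i)$ and $j<i$. Given $\pi$ and the earlier tokens, $\pi_s(s_i)/\mu(s_i)-1$ has mean $\langle h_s,h_{s_p}\rangle_\mu$. Hence
\[
K_{ij}(a,s)=\E\big[x_{j,a}\langle h_s,h_{s_p}\rangle_\mu\big],\qquad
g_{ij}=\E\langle h_{s_j},h_{s_p}\rangle_\mu=\chi-\tfrac12\E\|h_{s_j}-h_{s_p}\|_\mu^2 .
\]
The matrix $K_{ip}$ is invariant under relabeling and has trace $\chi$. Its columns sum to zero because $\sum_a\mu(a)h_a=0$. This determines $K_{ip}$.

If $j\ne p$, the later of $s_j,s_p$ takes each value with conditional probability at least $\gamma/S$. So their joint law given $\pi$ is at least $\frac\gamma S\mu\otimes\mu$, and $\frac12\E\|h_{s_j}-h_{s_p}\|_\mu^2\ge\gamma\chi/S\ge2\Gamma$. Finally $g_{ip}-g_{ii}=\chi\ge2\Gamma$.
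\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:true}]
Condition on $\pi$ and $s_T=s$, and let $\hat\mu=\frac1T\sum_{k\le T}x_k$. By Lemma~\ref{lem:mix}(b), $\E\|\hat\mu-\mu\|^2\lesssim1/T_*$, and $\hat\mu\ge\mu/2$ entrywise outside an event of probability $T^{-10}$. The ratios $Tv_i$ and $f_a/\hat\mu_a$ lie between $e^{-2\|A^{(2)}\|}$ and $e^{2\|A^{(2)}\|}$. So $H_{ij}=O(1)$ whenever $\hat\mu\ge\mu/2$.

Since $H_{ij}$ is linear in $q$, we may take $q=\pi_s$ to compute its mean. When $\hat\mu\ge\mu/2$, expanding $1/\hat\mu_a$ around $1/\mu(a)$ gives
\[
Tv_i\rho_i=\frac{\pi_s(s_i)}{\mu(s_i)}-1-\sum_a\frac{\pi_s(a)}{\mu(a)^2}\,x_{i,a}\big(\hat\mu_a-\mu(a)\big)+O\big(\|\hat\mu-\mu\|^2+\|A^{(2)}\|+\epsilon\big).
\]
On the complementary event both sides are $O(T)$, which contributes $O(T^{-9})$ in expectation. Multiply by $x_{j,a'}$ and take expectations. The first two terms give the covariance in the definition of $K_{ij}$. For the sum, Lemma~\ref{lem:mix}(a) shows that for $k<T$,
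\[
\big|\E[x_{i,a}x_{j,a'}\bar x_{k,a}]\big|
=\big|\E[x_{i,a}\bar x_{j,a'}\bar x_{k,a}]+\mu(a')\E[\bar x_{i,a}\bar x_{k,a}]\big|
\lesssim(1-\gamma)^{d(j,k)}+(1-\gamma)^{d(i,k)} .
\]
Averaging over $k\le T$ gives $O((D+1)/T)=O(1/T_*)$. It remains to average over $\pi$ and to note that $s_T=s$ has probability $1/S$.
\end{proof}

\section{Lemmas for Stage 2}\label{app:s2}

Fix an admissible $n$ and an $n$-aligned $W$, and write $s=s_T$.

\subsection{The Noise}

For $i\notin\calR$ let $I_i=x_{p(i),s}$, and define
\[
M=\sum_{i\notin\calR}I_i(x_i-\pi_s),\qquad \xi=\frac M{m\mu(s)} .
\]
Given $(\pi,s)$, $M$ is a sum of bounded martingale differences. Each has expected squared $\pi_s$-norm $(S-1)\mu(s)$. Therefore
\begin{equation}\label{eq:xi}
\E[\xi\mid\pi,s]=0,\qquad \E\big[\|\xi\|_{\pi_s}^2\mid\pi,s\big]=\frac{S-1}{m\mu(s)},\qquad \tfrac12\E\|\xi\|_{\pi_s}^2=\frac Vm\lesssim\frac1T .
\end{equation}
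Let $\nu=1-\mu(s)\in[\gamma/2,1]$. For $i\in\calR_n$, let $y_i^\circ=1-\sum_{j<i}W_{ij}x_{j,s}$. Let $\Omega$ be the event on which
\[
\Big\|\sum_{i\notin\calR}\bar x_i\Big\|\le\zeta T,\qquad
\Big|\sum_{i\notin\calR}(I_i-\mu(s))\Big|\le\zeta T,\qquad
\|M\|\le\zeta T,\qquad
\max_{i\in\calR_n}|y_i^\circ-\nu|\le\frac{C\zeta}{\log T}.
\]
For a suitable $C$, this event has probability at least $1-T^{-10}$ given any $(\pi,s)$. The first three conditions follow from Lemma~\ref{lem:mix}(b) and Azuma's inequality, since $\zeta^2T_*\ge C_0\log^3T$. For the last, apply Lemma~\ref{lem:mix}(b) with $\bar w=8/n_*$. We have $(\zeta/\log T)^2/(\bar wD)=\frac18\log T$, and the omitted weight $W_{ii}$ is at most $8\zeta/\log T$. This argument uses only the lower bound on the entries of $\pi$.

For a random vector $Y$, write $\|Y\|_\Omega=(\E[\|Y\|^2\one_\Omega])^{1/2}$, where the expectation includes $\pi$ and $s$.

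\subsection{The Bias}

Let $A^{(2)}=\beta I$ with $0\le\beta\le\bmax$. Primes denote derivatives in $\beta$. Define
\[
\Lambda=\alpha e^{-\beta}+\frac{|\calR_n|}Te^{-\nu\beta},\qquad
\bar Z=\alpha\mu(s)(1-e^{-\beta})+\Lambda,\qquad
\lambda=\frac\Lambda{\bar Z},\qquad
b(\beta)^2=\E\big[\lambda^2\|h_s\|^2\big].
\]
None of these depends on $W$ or on $s_{1:T-1}$. We have $\gamma^2/S\le\alpha\mu(s)\le\bar Z\le1$ and $-\Lambda'/\Lambda\in[\nu,1]$. Differentiating $1/\lambda$ gives
\begin{equation}\label{eq:lambda}
-\frac{\lambda'}\lambda=\frac{\alpha\mu(s)}{\bar Z}\Big(e^{-\beta}+(1-e^{-\beta})\frac{-\Lambda'}{\Lambda}\Big)\in[c,1].
\end{equation}
So $b$ is continuous and decreasing, and $b(\beta-1)\le e\,b(\beta)$ for $\beta\ge1$. Since $\E\|h_s\|^2\ge\gamma^2/S^2$,
\begin{equation}\label{eq:b}
e^{-\beta}\lesssim b(\beta)\lesssim e^{-\gamma\beta/2}.
\end{equation}
Finally, put
\[
\kappa=\zeta+\delta+e^{-\gamma\beta/2},\qquad \Delta=\delta+\kappa T^{-1/2}.
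\]

\begin{lemma}[Expansion of the predictor]\label{lem:expand}
On $\Omega$ we have $\min_af_a\ge c$ and $\|f-\pi_s\|\lesssim\kappa$. Moreover
\[
f-\pi_s=-\lambda h_s+\xi+R_0,\qquad f'=-\lambda'h_s+R_1,\qquad \|R_0\|_\Omega+\|R_1\|_\Omega\lesssim\zeta b+\Delta .
\]
\end{lemma}

\begin{proof}
Let $y_i=1-z_{i,s}$ and $\omega_i=e^{-\beta y_i}$. Then $v_i$ is proportional to $\omega_i$, so
\begin{equation}\label{eq:UZ}
f-\pi_s=\frac UZ,\qquad\text{where}\quad U=\frac1T\sum_i\omega_i(x_i-\pi_s),\quad Z=\frac1T\sum_i\omega_i\le1 .
\end{equation}

\emph{Simplifying the weights.} We drop the roots outside $\calR_n$, of which there are at most $Tr(n)+1$. For $i\notin\calR$ we replace $y_i$ by $1-I_i$, a change of at most $1/T$. For $i\in\calR_n$ we replace $y_i$ by $y_i^\circ$, a change of at most $8/i$. The functions $e^{-\beta y}$ and $ye^{-\beta y}$ are bounded by $1$ and are $(1+\beta)$-Lipschitz in $y\in[0,1]$. So these operations change each of $U,U',Z,Z'$ by $O(\delta)$.

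\emph{Non-roots.} The new weight is $e^{-\beta}+(1-e^{-\beta})I_i$. Since $x_i-\pi_s=\bar x_i-h_s$, on $\Omega$ these positions contribute
\[
-\alpha e^{-\beta}h_s+M/T+O(\zeta e^{-\beta})\ \text{ to }U,\qquad
\alpha e^{-\beta}h_s+O(\zeta e^{-\beta})\ \text{ to }U'.
\]

\emph{Roots in $\calR_n$.} Since $\beta\lesssim\log T$, on $\Omega$ the new weight is $e^{-\nu\beta}(1+O(\zeta))$ and its derivative is $-\nu e^{-\nu\beta}(1+O(\zeta))$. Let $Q=\frac1T\sum_{i\in\calR_n}e^{-\beta y_i^\circ}\bar x_i$. These positions contribute
\[
-\frac{|\calR_n|}Te^{-\nu\beta}(1+O(\zeta))h_s+Q\ \text{ to }U,\qquad
\frac{|\calR_n|}T\nu e^{-\nu\beta}(1+O(\zeta))h_s+Q'\ \text{ to }U'.
\]
Given $(\pi,s)$, the number $y_i^\circ$ depends only on earlier tokens, while $\bar x_i$ is centered and independent of them. So $Q$ and $Q'$ are sums of martingale differences, and
\[
\E\|Q\|^2+\E\|Q'\|^2\le\frac2{T^2}\sum_{i\in\calR_n}\E e^{-2\beta y_i^\circ}\lesssim\frac{e^{-\gamma\beta}+T^{-10}}T\lesssim\frac{\kappa^2}T .
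\]

\emph{Combining the terms.} We have shown that
\[
U=-\Lambda h_s+M/T+E_0,\qquad U'=-\Lambda'h_s+E_1,
\]
where on $\Omega$ both errors are $O(\zeta\Lambda\|h_s\|+\zeta e^{-\beta}+\delta+\|Q\|+\|Q'\|)$. By $\Lambda\le\lambda$ and \eqref{eq:b}, $\|E_0\|_\Omega+\|E_1\|_\Omega\lesssim\zeta b+\Delta$. Summing the same weights shows that on $\Omega$,
\[
Z=\bar Z+O(\zeta+\delta)=\alpha\mu(s)+O(\kappa),\qquad Z'=\bar Z'+O(\zeta+\delta)=O(\kappa).
\]
In particular $Z\ge c$. Substitute into $f-\pi_s=U/Z$ and $f'=U'/Z-UZ'/Z^2$, and use $|\Lambda'|\le\Lambda$. On $\Omega$ this gives
\[
\|R_0\|+\|R_1\|\lesssim(\zeta+\delta)\lambda\|h_s\|+\kappa\|\xi\|+\|E_0\|+\|E_1\|,
\]
and the bound on the remainders follows from \eqref{eq:xi}.

On $\Omega$ we also have $\|Q\|+\|Q'\|+\Lambda\lesssim e^{-\gamma\beta/2}$, so $\|f-\pi_s\|\lesssim\|U\|\lesssim\kappa$. Finally, keeping only the non-roots with $I_i=1$ and using $Z\le1$ gives $f_a\ge e^{-\beta/T}(\alpha\mu(s)\pi_s(a)-2\zeta)\ge c$.
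\end{proof}

\subsection{Proof of Lemma~\ref{lem:threshold}}

\begin{proof}
Considering separately whether $e^{-\beta}\le T^{-1/4}$ shows that $e^{-\gamma\beta/2}/T\le T^{-1-\gamma/8}+T^{-1/2}e^{-2\beta}$. With \eqref{eq:b}, this gives
\begin{equation}\label{eq:Delta}
\Delta^2+\Delta T^{-1/2}\lesssim\delta^2+\delta T^{-1/2}+\kappa/T\lesssim\sigma^2+T^{-1/2}b^2 .
\end{equation}

\emph{The slope.} Take $q=\pi_s$, and write $f^\epsilon=f+\epsilon\one$. The entries of $f'$ sum to zero, so $-\ell'=-\langle f^\epsilon-\pi_s,f'\rangle_{f^\epsilon}$. By Lemma~\ref{lem:expand},
\[
-\ell'=-\lambda\lambda'\|h_s\|_{f^\epsilon}^2+\lambda'\langle\xi,h_s\rangle_{f^\epsilon}
+\lambda'\langle R_0+\epsilon\one,h_s\rangle_{f^\epsilon}-\langle f^\epsilon-\pi_s,R_1\rangle_{f^\epsilon}.
\]
We integrate the four terms over $\Omega$. The complement contributes at most $T^{-10}$, because $|\ell'|\le1$.
\begin{itemize}
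\item The first term gives at least $cb^2$, by \eqref{eq:lambda}.
\item In the second term, replacing $f^\epsilon$ by $\pi_s$ costs $O(\kappa bT^{-1/2})=O(b\Delta)$ by Cauchy--Schwarz. The new integrand is $O(1)$ and has mean zero by \eqref{eq:xi}. So its integral over $\Omega$ is $O(T^{-10})$.
\item The last two terms give $O((\zeta b+\Delta)(b+\Delta+T^{-1/2}))$, by Cauchy--Schwarz and $\epsilon\le\delta$.
\end{itemize}
Since $\zeta T^{-1/2}\le\Delta$ and $T^{-10}\le\Delta^2$, we obtain
\[
-\partial_\beta L\ge cb^2-C\big(\zeta b^2+b\Delta+\Delta^2+\Delta T^{-1/2}\big).
\]
Apply the AM--GM inequality to $b\Delta$ and then \eqref{eq:Delta}. The terms $\zeta b^2$ and $T^{-1/2}b^2$ are absorbed by $cb^2$. With new constants,
\[
-\partial_\beta L\ge cb^2-C\sigma^2 .
\]
Choose $C_2\ge1$ with $cC_2^2\ge C+1$, and let $\beta_*$ be the least $\beta\ge0$ with $b(\beta)\le C_2\sigma$. This does not depend on $W$, and (a) holds. Since $1/T\le\sigma\lesssim1/C_0$, \eqref{eq:b} shows that $1\le\beta_*\le\bmax/2$.

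\emph{The loss.} The excess loss is the mean of $\sum_a\pi_s(a)\log(\pi_s(a)/f^\epsilon_a)$, which is at most $\min(\KL(\pi_s\|f),2\log T)$. For $t>-1$ we have $t-\log(1+t)\le\frac{t^2}2\max(1,\frac1{1+t})$. Taking $t=f_a/\pi_s(a)-1$ gives
\begin{equation}\label{eq:KL}
\KL(\pi_s\|f)\le\tfrac12\|f-\pi_s\|_{\pi_s}^2\,\max_a\frac{\pi_s(a)}{f_a}.
\end{equation}
On $\Omega$ the maximum is $1+O(\kappa)$. Lemma~\ref{lem:expand}, \eqref{eq:xi} and the triangle inequality in $L^2$ now give
\[
L-L^*\le(1+C\kappa)\big(\sqrt{V/m}+C(b+\Delta)\big)^2+2T^{-10}\log T\le\big(\sqrt{V/m}+O(b+\Delta)\big)^2 .
\]
If $\beta\ge\beta_*-1$, then $b\le eC_2\sigma$, and so $\Delta\lesssim\sigma$ by \eqref{eq:Delta}. This proves (b).
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
The vector $(q+\epsilon\one)/(1+S\epsilon)$ is a probability vector, and $S\epsilon=o(1/T)$. So it suffices to bound $\E\KL(\pi_s\|q)$ from below for each fixed query $s$ and each predictor $q=q(s_{1:T-1})$.

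Let $\varphi\ge0$ be a nonzero smooth function on the space of stochastic matrices such that $\varphi^2$ is at most the prior density. We take it compactly supported in the open set on which this density is continuous and positive. In this proof constants may depend on $\varphi$. Define
\[
\E_\varphi Y=\int\varphi(\pi)^2\,\E[Y\mid\pi]\,d\pi,\qquad
\mathcal E=\E_\varphi\KL(\pi_s\|q),\qquad
J=\E_\varphi\frac{S-1}{\mu(s)}>0 .
\]
Then $\mathcal E\le\E\KL(\pi_s\|q)$, and Pinsker's inequality gives $\E_\varphi\|q-\pi_s\|^2\le2\mathcal E$.

Let $F_a$ be the vector field that moves row $s$ in the direction $e_a-\pi_s$ and fixes the other rows. Let $\partial_a$ be the derivative along $F_a$, and let $P$ be the probability of $s_{1:T-1}$ given $\pi$. With $M$ and $\xi$ as in Appendix~\ref{app:s2},
\[
\partial_a\pi_s(a)=1-\pi_s(a),\qquad
\partial_a\log P=\frac{M_a}{\pi_s(a)}+\sum_{i\in\calR\setminus\{T\}}\partial_a\log\mu(s_i).
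\]
Given $\pi$, the last sum has independent, centered, bounded terms, so its second moment is $O(|\calR|)$.

For each sequence, the divergence of $(q_a-\pi_s(a))P\varphi^2F_a/\mu(s)$ integrates to zero. Expand it by the product rule, and sum over sequences and over $a$. The divergence of $\varphi^2F_a/\mu(s)$ is $O(\varphi)$, so by Cauchy--Schwarz it contributes $O(\sqrt{\mathcal E})$. The roots contribute $O(\sqrt{\mathcal E|\calR|})$. This leaves
\begin{equation}\label{eq:vt}
m\,\E_\varphi\langle q-\pi_s,\xi\rangle_{\pi_s}=J+O\big(\sqrt{\mathcal E|\calR|}\big).
\end{equation}
By \eqref{eq:xi} the left side is $O(\sqrt{\mathcal Em})$. Hence $J=O(\sqrt{\mathcal ET})$, which is the first claim.

Now let $|\calR|=o(T)$. We show that $\mathcal E\ge(J/2-o(1))/m$. We may assume $\mathcal E\le J/m$, so that the right side of \eqref{eq:vt} is $J+o(1)$. For $t>-1$ and $|u|\le1/2$, the inequality $\log x\le x-1$ at $x=(1+t)(1-u)$ gives
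\[
t-\log(1+t)\ge tu+u+\log(1-u)\ge tu-u^2/2-|u|^3 .
\]
Take $t=q_a/\pi_s(a)-1$ and $u=\xi_a/\pi_s(a)$, and average over $a\sim\pi_s$:
\[
\KL(\pi_s\|q)\ge\langle q-\pi_s,\xi\rangle_{\pi_s}-\tfrac12\|\xi\|_{\pi_s}^2-C\|\xi\|^3 .
\]
If $|u|>1/2$ for some $a$, then $\|\xi\|\ge c$ and the right side is negative for large $C$. So the inequality holds in all cases. Azuma's inequality gives $\E_\varphi\|\xi\|^3=O(T^{-3/2})$, and \eqref{eq:xi} gives $\E_\varphi\|\xi\|^2_{\pi_s}=J/m$. With \eqref{eq:vt}, we get $\mathcal E\ge(J/2-o(1))/m$, uniformly in $q$.

By regularity, $\int\varphi^2$ can be made arbitrarily close to $1$. Then $J$ is arbitrarily close to $(S-1)\E[1/\mu(s)]$, and averaging over $s$ completes the proof.
\end{proof}

\section{Simultaneous Training and Finite Samples}\label{app:joint}

\subsection{Large Second-Layer Weights}

\begin{lemma}\label{lem:hard}
Let $n$ be admissible and let $W$ be $n$-aligned. Suppose that for some $B$,
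\[
\bmax\le A^{(2)}_{ss}-A^{(2)}_{as}\le B\quad\text{for all }a\ne s,\qquad
1-W_{i,p(i)}\le\frac1{BT}\quad\text{for all }i\notin\calR .
\]
Then \eqref{eq:target} holds. Moreover, $\E[\|f-\pi_s\|^2\mid\pi,s_T=s]\lesssim1/T+r(n)^2$ for every $s$ and every $\pi$ with entries at least $\gamma/S$.
\end{lemma}

\begin{proof}
Identity \eqref{eq:UZ} holds with $\omega_i=\exp(z_i^\top A^{(2)}e_s-A^{(2)}_{ss})$, which lies between $e^{-By_i}$ and $e^{-\bmax y_i}$. Work on $\Omega$. A non-root with $I_i=1$ has $y_i\le1/(BT)$, so $\omega_i=1-O(1/T)$. All other non-roots, and all roots in $\calR_n$, have $y_i\ge\gamma/4$ and so $\omega_i\le T^{-2}$. The remaining roots have $\omega_i\le1$. Therefore $U=M/T+O(\delta)$ and $Z=\alpha\mu(s)+O(\zeta+\delta)$, which gives
\[
f-\pi_s=(1+O(\zeta))\xi+O(\delta)=O(\zeta+\delta).
\]
Both claims now follow from \eqref{eq:xi}, \eqref{eq:KL} and the bound $T^{-10}$ on the probability of the complement of $\Omega$.
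\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}

\begin{proof}
By Lemma~\ref{lem:scalar}, $A^{(2)}$ is always $\beta I$ plus a multiple of $\one\one^\top$, and $\beta$ moves by at most $\eta_2$ per step. So $\beta\ge0$ after the first step, and $\osc(A^{(2)})=|\beta|\le\tau$ up to time $\tau$.

The first update of $A^{(1)}$ is \eqref{eq:step} with $W_{ij}=1/i$ and error $O(1/C_0)$. After it, for $i\notin\calR$ and $j\ne p(i)$,
\begin{equation}\label{eq:gap}
A^{(1)}_{i,p(i)}-A^{(1)}_{ij}\ge\frac{\eta_1\beta_0\Gamma}{ST^2}\ge12\log\tau .
\end{equation}
While these gaps exceed $10\log\tau$, we have $1-W_{i,p(i)}\le\tau^{-9}$. Also $\eta_1\le\tau^4$, because $\tau\ge T/\beta_0\ge T\ge C_1$. By \eqref{eq:frozen}, the next $\tau$ steps change each gap by at most $\tau\cdot\tau^4\cdot4\tau\cdot\tau^{-9}\le1$ in total. By induction, $1-W_{i,p(i)}\le\tau^{-9}$ at all times $1\le t\le\tau$.

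The cutoff $n=T$ is admissible and $\calR_T$ is empty. So $W$ is $T$-aligned at all these times, whatever the root rows do. The threshold $\beta_*$ of Lemma~\ref{lem:threshold} does not depend on $W$. By part (a) of that lemma and \eqref{eq:time}, $\beta$ reaches $\beta_*$ by time $t_0$. Afterwards it stays above $\beta_*-1$, because its steps have size at most $1$ and it increases whenever it lies in $[0,\beta_*)$. If $\beta\le\bmax$ we apply Lemma~\ref{lem:threshold}(b). Otherwise we apply Lemma~\ref{lem:hard} with $B=\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}

\begin{proof}
The cutoff $n$ is admissible. Put $\beta_1=\beta_0\log T$. The choice of parameters gives
\begin{equation}\label{eq:small}
\beta_1\le2C_0^{-1/2},\qquad T\beta_0\log^3T\le2n/C_0,\qquad \eta_1\le C_1T^3 .
\end{equation}

\emph{Sampling error.} Condition on the current parameters, and suppose $\|A^{(2)}\|\le1$. The batch gradient is \eqref{eq:grad} with $H_{ij}$ replaced by its batch average $\hat H_{ij}$. Split each sample according to the exceptional event of Lemma~\ref{lem:true}. By Hoeffding's inequality and a union bound, the averages of the bounded parts are all within $O(\sqrt{\log T/N})$ of their means, except with probability $T^{-2}$. The exceptional parts are at most $2T$ times the fraction of exceptional samples. This has mean at most $2T^{-9}$, so it is at most $1/T$ except with probability $2T^{-8}$. Hence, except with probability $1/(2T)$,
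\begin{equation}\label{eq:batch}
\hat H_{ij}=\frac1SK_{ij}+O\big(\beta_0+\|A^{(2)}\|\big)\quad\text{for }j\le i<T,\qquad \hat H_{Tj}=O(1).
\end{equation}
We use this at both steps.

\emph{First step.} Here $W_{ij}=1/i$ and the error in \eqref{eq:batch} is $O(\beta_0)$. As in \eqref{eq:gap}, every non-root row acquires gaps of at least $12\log T$. For $i\in\calR_n$ we have $K_{ij}=0$, so each entry of row $i$ moves by $O(\eta_1\beta_0^2/(Ti))$. This is $O(1/C_0)$ by \eqref{eq:small}.

Lemma~\ref{lem:mix}(a) gives $\|K_{ij}\|\lesssim(1-\gamma)^{d(i,j)}$. So the gradient in $A^{(2)}$ is $O(\frac1T\sum_iD/i+\beta_0)=O(\beta_0)$. After the step, $\|A^{(2)}\|\lesssim\beta_1$, and in particular $\|A^{(2)}\|\le1$.

\emph{Second step.} The error in \eqref{eq:batch} is now $O(\beta_1)$. By \eqref{eq:frozen}, entries of non-root rows move by $O(\eta_1T^{-11})$, so afterwards $1-W_{i,p(i)}\le T^{-9}$. For $i\in\calR_n$ we have $W_{ij}\le8/i$, so each entry moves by
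\[
O\Big(\frac{\eta_1\beta_1^2}{Ti}\Big)=O\Big(\frac{T\beta_0\log^3T}n\Big)=O(1/C_0).
\]
These entries remain in $[-1,1]$, and the new $W$ is $n$-aligned.

In the gradient for $A^{(2)}$, each non-root row puts all but $T^{-11}$ of its weight on the parent, and roots $i<T$ have $K_{ij}=0$. By Lemma~\ref{lem:ideal}, the new second layer is
\[
A^{(2)}=\frac{\eta_2\alpha\chi}{S(S-1)}\Big(I-\frac1S\one\one^\top\Big)+O(\beta_1\log T).
\]
The coefficient is at least $100\gamma^{-1}\log T$ and is $O(\log T)$. So $\bmax\le A^{(2)}_{ss}-A^{(2)}_{as}\le T$ for all $a\ne s$. Lemma~\ref{lem:hard} with $B=T$ gives both conclusions.
\end{proof}

\end{document}
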